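# Two Designed Measurements per Phase Suffice for Noiseless Sparse Recovery by Sequential Iterative Hard Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential iterative hard thresholding (SIHT) estimates a $K$-sparse vector in $\mathbb R^N$ from measurement matrices that arrive in phases. Mukhopadhyay's guarantee for subgaussian matrices requires a phase with $\Omega(K\ln(N/K))$ measurements. We show that, for a fixed vector and noiseless measurements, designed random matrices with at most two rows suffice, with no change to the algorithm. Relative error $\epsilon$ is reached with probability $1-\delta$ from $O(K\ln(\min\{K,1/\epsilon\}/\delta))$ measurements in total, independently of $N$, using phases of length polynomial in $K/(\epsilon\delta)$. For fixed $\epsilon,\delta,\gamma>0$ and $N\ge C_\gamma K^2$, a variant needs only $O(K^{1+\gamma})$ iterations. With one row per phase, every design needs $\Omega(N/K)$ phases. For fixed small $\delta$, our total is of optimal order among designs that work from every sparse starting point and consist of small independent blocks with exchangeable columns.

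## I. Introduction

Iterative hard thresholding (IHT) recovers a $K$-sparse vector by alternating a gradient step with truncation to the $K$ largest entries [2]. Mukhopadhyay [1] studied an online version, SIHT, in which each matrix is used for one phase and then discarded. For independent subgaussian matrices, [1] proves geometric decay of the error once a *dynamic sample complexity* is of order $K\ln(N/K)$. That condition allows some phases to be small, provided that others are large. Related analyses of stochastic hard thresholding assume restricted smoothness of each block [3] or sufficiently large mini-batches [4].

Special decoders need fewer measurements. They hash the coordinates into buckets and locate an isolated nonzero from a constant number of measurements [5]–[7]. In this way, $O(K)$ noiseless measurements recover a fixed vector [6], [7]. Such decoders store their measurements, recognize collisions and update one chosen coordinate. SIHT has none of these features. Moreover, if a matrix has two rows, a typical column has many near copies, and thresholding may admit $K$ of them at once and erase everything learned so far. It is therefore natural to suspect that SIHT needs either large phases or a number of phases that grows with $N$.

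**Contributions.** We show that it needs neither. We construct matrices with at most two rows for which SIHT succeeds with numbers of measurements and iterations that do not depend on $N$. We complement the construction with lower bounds on the number of rows and on the total number of measurements.

Bucketing and location by an angle are taken from [5]–[7]. Updating or replacing one coordinate at a time appears in [8], [9]. The new step is to make plain hard thresholding carry out such a replacement through the choice of matrices alone, and to bound the damage from collisions that it cannot detect. Our bound on the total is a coupon-collector argument, related to the rate bounds for random projection methods in [10, Theorem 3] and [11, Lemma 4.2].

## II. System Model

We use the model of [1]. There are $s$ phases. Phase $j$ supplies $\Phi_j\in\mathbb R^{M_j\times N}$ and $y_j=\Phi_jx$, and consists of $\tau_j$ iterations of
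$$x^{t}=H_K\big(x^{t-1}+\Phi_j^\top(y_j-\Phi_jx^{t-1})\big).$$
Here $H_K$ keeps the $K$ entries of largest magnitude, with ties resolved in favour of smaller indices. The horizon is $T=\sum_j\tau_j$, and the total number of measurements is $\mathcal M=\sum_jM_j$.

Our question is: *if the matrices may be designed, how small can $\max_jM_j$ and $\mathcal M$ be?*

## III. Setting and Notations

A *design* is a random sequence $(\Phi_j)$ with deterministic sizes and durations, drawn without knowledge of $x$, $x^0$ or the measurements.

**Definition.** A design is *$(\epsilon,\delta)$-accurate* if, for every pair of $K$-sparse vectors $x,x^0$,
$$\mathbb P\big(\|x^T-x\|_2\le\epsilon\|x^0-x\|_2\big)\ge1-\delta .$$
It is *$b$-symmetric* if its phases split into independent consecutive *rounds*, and the matrix obtained by stacking the rows of any round has at most $b$ rows and exchangeable columns.

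The designs of [1] are $b$-symmetric with $b=\max_jM_j$.

Throughout, $1\le K\le N$ and $\epsilon,\delta\in(0,1/2]$. We write $\mathbf 1_S$ for the indicator vector of $S$, $\mathbf 1_k$ for the $k$th basis vector, and $\mu(z)$ for the $K$th largest magnitude in $z$. In an iteration $z'=H_K(v)$ with $v=z+u$, we call $u$ the *step*. Coordinate $k$ is *dropped* if $z'_k=0\ne v_k$.

## IV. Main Results

**Theorem 1.** There is an absolute constant $C$ such that, for all $N,K,\epsilon,\delta$, some $(\epsilon,\delta)$-accurate, $8$-symmetric design satisfies
$$M_j\le2,\qquad \mathcal M\le CK\ln\frac{\min\{K,1/\epsilon\}}{\delta},\qquad \tau_j\le\Big(\frac K{\epsilon\delta}\Big)^{C}.$$

In high dimension, the phases can also be made short.

**Theorem 2.** For each $\gamma\in(0,1]$ there is a constant $C_\gamma$ with the following property. Let $N\ge C_\gamma K^2$ and $\Lambda=K\ln(K/(\epsilon\delta))$. Then some $(\epsilon,\delta)$-accurate design satisfies
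$$M_j\le2,\qquad \mathcal M\le C_\gamma\Lambda,\qquad T\le C_\gamma\Lambda(\Lambda/\delta)^\gamma .$$

**Theorem 3.** Consider any $(\epsilon,\delta)$-accurate design.

(a) If $M_j=1$ for all $j$, then $s\ge(1-\delta)N/(2K)$.

(b) If $\delta<1/6$, then $\mathcal M>K/2$.

(c) If $\delta\le1/100$ and the design is $b$-symmetric with $b\le(K-1)/2$, then
$$\mathcal M\ge\frac K4\ln\frac1{400(\epsilon^2+\delta b/K)} .$$

Part (b) is the standard dimension count. The theorems have the following consequences and limits.

**1)** The dynamic sample complexity of [1] is at most $\max_jM_j$, so it is at most $2$ for our designs. By Theorem 3(a), two is exactly the smallest phase size that permits a guarantee independent of $N$.

**2)** For fixed $\epsilon$ and fixed $\delta<1/6$, the optimal total over all designs is $\Theta(K)$. For fixed $\delta\le1/100$ and $8\le b\le\sqrt K$, the optimal total over $b$-symmetric designs is $\Theta(K\ln\min\{K,1/\epsilon\})$. Two rows per phase attain both. In particular, $O(K\ln K)$ measurements then give any prescribed accuracy.

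**3)** For fixed $\epsilon$ and fixed $\delta<1/6$, Theorem 2 uses $K^{1+\gamma}$ iterations up to logarithms, while every two-row design needs more than $K/4$. Its rows have $O(N/K)$ nonzeros on average, so the whole recovery costs $NK^\gamma$ expected operations up to logarithms. For $\gamma<1$ and large $K$, this is less than one iteration with a dense $K\times N$ matrix.

**4)** The guarantees hold for each fixed pair $x,x^0$, and the matrices within a round are dependent. We claim neither robustness to noise nor the per-iteration rate $2^{-T}$ of [1]. Theorem 3(c) uses starting points near $x$, whereas (a) and (b) use $x^0=0$.

## V. The Design and a Worked Example

The design repeats independent copies of one round, with parameters $p,\nu\in(0,1)$ and an integer $L\ge1$. Put $\eta=\nu^3$ and $\tau=\lceil\nu^{-4}\rceil$. We always take $\nu$ small enough that $(1-\eta/2)^\tau\le\eta$. For $N=O(K)$ we use a simpler round, given at the end of Appendix A.

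Choose uniformly a coordinate $d$ and sets $F_1,\dots,F_L$ of size $2K$, all disjoint. Put each remaining coordinate in the *bucket* $B$ independently with probability $p$, and let $A=B\cup\{d\}$. Let $g_1,\dots,g_L$ have independent uniform $[0,1]$ entries on $A$ and vanish elsewhere. Let the angles $\theta_k$ be independent and uniform on $[0,\pi/2]$, so that they are almost surely distinct.

| Phase | Matrix | Duration |
|---|---|---|
| Fill $l=1,\dots,L$ | $\sqrt\nu\,(g_l+2\cdot\mathbf 1_{F_l})^\top$ | $1$ |
| P1 (correct) | $\sqrt\eta\,(\mathbf 1_B+2\cdot\mathbf 1_d)^\top$ | $\tau$ |
| P2 (reset) | $\mathbf 1_d^\top$ | $1$ |
| P3 (evict) | $\big(\sqrt\eta\,\mathbf 1_B+\mathbf 1_d/(2\sqrt\eta)\big)^\top$ | $1$ |
| P4 (reset) | $\mathbf 1_d^\top$ | $1$ |
| P5 (locate) | columns $\sqrt\eta\,(\cos\theta_k,\sin\theta_k)^\top$ for $k\in B$, zero otherwise | $1$ |
| P6 (grow) | $\sqrt\eta\,\mathbf 1_B^\top$ | $\tau$ |

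Think of the iterate as having $K$ slots. The fills occupy unused slots with small entries, which keep out near copies later in the round. P1 corrects a bucket entry that is already present. P3 and P4 open one slot, P5 gives it to the correct coordinate, and P6 raises that coordinate in steps too small to displace anything else.

For example, let $K=2$, $x=5\cdot\mathbf 1_1+4\cdot\mathbf 1_2$ and $x^0=5\cdot\mathbf 1_1+\mathbf 1_3$. Suppose that $2\in B$ and that the random sets avoid coordinates $1$ and $3$. Nothing changes before P3, which writes the value $2$ at $d$ and thereby erases coordinate $3$. P4 clears $d$. P5 writes $4\eta$ at coordinate $2$, and P6 raises it to $4-4(1-\eta)^{\tau+1}$.

## VI. Conclusions

For noiseless recovery of a fixed vector, SIHT does not need large phases. Two designed measurements per phase remove all dependence on $N$ from the numbers of measurements and iterations, and one measurement per phase cannot. Two questions remain open: whether mutually independent phases achieve the same bounds, and whether arbitrary dependence can remove the factor $\ln K$ at high accuracy for large $N$.

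## Appendix A: Proof of Theorems 1 and 2

### A. Single phases

**Lemma 1.** Let $z$ be $K$-sparse, $v=z+u$ and $z'=H_K(v)$.

(a) A dropped coordinate $k$ has $|v_k|\le\max_{j\notin\operatorname{supp}z}|u_j|$. Hence $\|z'-z\|_\infty\le2\|u\|_\infty$.

(b) If $a>0$ and at most one $j\notin\operatorname{supp}z$ has $|u_j|\ge a$, then at most one $k$ with $|v_k|\ge a$ is dropped.

*Proof.* In (a), at least $K+1$ entries of $v$ have magnitude at least $|v_k|$, and one of them lies outside $\operatorname{supp}z$. In (b), at most $K+1$ entries of $v$ have magnitude at least $a$. ∎

**Lemma 2.** Run a phase with row $\sqrt\eta\,w^\top$, where $w\in\{0,1,2\}^N$, from a $K$-sparse $z^0$. Put $\rho_t=\langle w,x-z^t\rangle$. Suppose that $16q\eta\le1$ and that at least $K-q$ coordinates outside $\operatorname{supp}w$ have $|z^0_k|>2\eta|\rho_0|$.

Then no such coordinate is dropped, $\rho_t$ moves monotonically towards zero without crossing it, and $\|z^t-z^0\|_2\le2|\rho_0|$. Each iteration that changes the iterate multiplies $|\rho_t|$ by at most $1-\eta/2$.

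*Proof.* Assume inductively that $\rho=\rho_t$ satisfies $|\rho|\le|\rho_0|$, and let $\Delta=z^{t+1}-z^t$. By Lemma 1(a), the stated coordinates survive. So $\Delta$ has at most $2q$ nonzeros, each of magnitude at most $4\eta|\rho|$, and $|\langle w,\Delta\rangle|\le|\rho|$. Since $H_K(v)$ is a best $K$-sparse approximation of $v$, we also have the usual descent inequality
$$\|\Delta\|_2^2\le2\eta\rho\langle w,\Delta\rangle .$$

Suppose $\Delta\ne0$. Some coordinate of $\operatorname{supp}w$ is not dropped: otherwise $z^{t+1}$ would consist of $K$ unchanged nonzero entries of $z^t$. Thus $\|\Delta\|_2\ge\eta|\rho|$, and
$$|\rho_t|-|\rho_{t+1}|=|\langle w,\Delta\rangle|\ge\|\Delta\|_2/2\ge\eta|\rho_t|/2 .$$
Summing the first inequality over $t$ bounds the displacement. ∎

### B. The phases P1–P6

**Lemma 3.** Let P1–P6 map a $K$-sparse $\bar z$ to $z^+$. Let $n\ge1$ be an integer, $\Gamma=(33n)^5$, and
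$$R=\|(x-\bar z)_A\|_1+\mu(\bar z)\,\mathbb I\{x_d\ne0=\bar z_d\}.$$
Suppose that $\eta\Gamma\le1$, that $f>4\eta\Gamma R$, and that at least $K-n$ coordinates outside $A$ have $|\bar z_k|\ge f$.

(a) The vector $z^+-\bar z$ has at most $8n$ nonzeros, each of magnitude at most $\Gamma R$.

(b) Suppose also that $n=1$ and that $x_A$ and $\bar z_A$ vanish off a single $i\in B$. Then one of the following holds.

- (i) $\|(x-z^+)_A\|_1\le\eta\Gamma R$, and $z^+=\bar z$ off $A$, except that one entry of magnitude $\mu(\bar z)$ may be erased if $\bar z_i=0$ and $|x_i|\ge2\mu(\bar z)$.
- (ii) $\bar z_i=0$, $|x_i|\le2\mu(\bar z)$ and $z^+=\bar z$.

*Proof of (a).* Call the coordinates outside $A$ with $|\bar z_k|\ge f$ *protected*. We show inductively that each of P2, P3, P4 drops at most one of them and that the other phases drop none. As long as this holds, any two iterates differ in at most $2(n+3)\le8n$ coordinates.

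Consider the five stages P1, P2, P3–P4, P5, P6. At the start of a stage, let $z$ be the iterate and $e=x-z$. Let $D$ be the sum of the sup-norm displacements of the previous stages, and put $E=R+8nD$. Then $\|e_A\|_1\le E$. We show that each stage has displacement at most $4E$. It follows that $E$ grows by a factor of at most $33n$ per stage and never exceeds $\Gamma R$.

For P1 and P6, apply Lemma 2 with $q=n+3$ and $|\rho_0|\le2E$. The step of P5 is at most $\eta E<f$ in sup norm, so Lemma 1(a) applies. A reset has step $e_d\mathbf 1_d$, so it drops at most one coordinate and has displacement at most $2|e_d|$.

The step of P3 equals $\eta\langle\mathbf 1_B,e\rangle+e_d/2$ on $B$ and $\langle\mathbf 1_B,e\rangle/2+e_d/(4\eta)$ at $d$. If $e_d=0$, Lemma 1 shows that P3 drops at most one protected coordinate and that P3–P4 has displacement at most $3E$.

If $e_d\ne0$, then P2 dropped $d$. Hence $z_d=0$ and $0<|x_d|\le\mu(z)$. We have $\mu(\bar z)\le R$ if $\bar z_d=0$, and $\mu(\bar z)\le|\bar z_d|\le D$ otherwise. Therefore $\mu(z)\le\mu(\bar z)+D\le E$.

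In this case the step on $B$ is smaller in magnitude than $\max\{f,\mu(z)\}$, which bounds the surviving protected magnitudes from below. By Lemma 1(b), at most one of them is dropped. The step on $B$ is also at most $E$, so at most $K$ entries of $v$, counting $d$, exceed $2E$ in magnitude. None of those is dropped, and so P3 moves each coordinate other than $d$ by at most $3E$.

Finally, P4 leaves $d$ at $0$ or $x_d$. It drops nothing if $d$ is in the support, and otherwise only an entry of magnitude at most $|x_d|\le E$. The displacement of P3–P4 is thus at most $4E$.

*Proof of (b).* Now $x_d=0$ and $R=|x_i-\bar z_i|$. If $R=0$, nothing moves and (i) holds. Assume $R>0$. Call an iterate *open* if it vanishes on $A$ and has exactly $K-1$ nonzeros, all protected. From an open iterate, P3 can give the free slot only to $d$, and P4 restores the iterate.

*Case 1: $\bar z$ has exactly $K-1$ nonzeros off $A$.* These survive P1. The remaining slot can be held only by $i$ or $d$. Indeed, $z_d$ is zero or has the sign of $\rho_0$, so $|v_d|\ge2\eta|\rho_t|$, whereas $|v_k|=\eta|\rho_t|$ on $B\setminus\{i\}$. The iterate changes whenever $\rho_t\ne0$, so Lemma 2 gives $|\rho_\tau|\le\eta R$.

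If $i$ holds the slot at the end of P1, then $\|e_A\|_1\le\eta R$. Restart the recursion of (a) from $E=\eta R$; only the case $e_d=0$ arises in P3. The remaining displacement and the final $\|e_A\|_1$ are at most $\eta\Gamma R<f$, which gives (i). Otherwise the iterate is open after P2, and hence after P4.

*Case 2: $\bar z$ has $K$ nonzeros off $A$.* Then $\bar z_i=0$. If P1 and P3 both leave $\bar z$ unchanged, then $|x_i|/2\le\mu(\bar z)$. The smaller steps of P5 and P6 also change nothing, which gives (ii).

Otherwise $d$ enters in P1 or P3, with step $2\eta x_i$ or $x_i/2$, and replaces an entry of magnitude $\mu(\bar z)$. This forces $|x_i|\ge2\mu(\bar z)$. No coordinate of $B$ enters, since its step is smaller than both $f$ and $|v_d|$. Again the iterate is open after P4.

It remains to run P5 and P6 from an open iterate. Here $|x_i|=\|e_A\|_1\le\Gamma R$, and we may assume $x_i\ne0$. The step of P5 at $k\in B$ is $\eta x_i\cos(\theta_k-\theta_i)$, whose magnitude is uniquely largest at $i$. So $i$ takes the free slot. It keeps the slot during P6, because its value and its step have the same sign. The final error on $A$ is $(1-\eta)^{\tau+1}|x_i|\le\eta\Gamma R$, which gives (i). ∎

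### C. One round contracts a potential

For $\alpha>0$, define
$$\psi(a,b)=\min\big\{2|a-b|,\ \max(|a|,|b|)\big\}^\alpha,\qquad\Psi(z)=\sum_k\psi(x_k,z_k).$$
Then $\psi(a,0)=\psi(0,a)=|a|^\alpha$, and
$$2^{-\alpha}|a-b|^\alpha\le\psi(a,b)\le2^\alpha|a-b|^\alpha,\qquad\psi(a,0)\le\psi(a,b)+|2b|^\alpha. \tag{1}$$
The last inequality holds because $\psi(a,b)=|a|^\alpha$ whenever $|a|\ge2|b|$. It bounds the cost of erasing an entry.

We work in one of two regimes.

- (I) $\alpha\le2$, $L=1$ and $G_0=\{d\}$.
- (II) $\alpha\ge2$ and $G_0=\{d\}\cup F_1\cup\dots\cup F_L$.

Below, $C$ denotes constants that depend only on $\max\{\alpha,2\}$ and $L$.

**Lemma 4.** There is $c>0$, depending only on $\max\{\alpha,2\}$ and $L$, with the following property. Let $p=c/K$, $N\ge K|G_0|/c^2$ and $\nu\le p^{8/\alpha}$. For $K$-sparse $x,z$, let $z^+$ be the result of one round started at $z$. Then there is an event $\mathcal E$ such that
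$$\mathbb P(\mathcal E^c)\le C\nu^L,\qquad\mathbb E\big[\Psi(z^+)\mathbb I_{\mathcal E}\big]\le(1-p/C)\Psi(z).$$

*Proof.* The constants $C$ do not depend on $c\le1/20$, which we choose last. Taking $c$ small also makes $\nu$ as small as needed.

Write $e=x-z$, $\mu=\mu(z)$, $\Psi=\Psi(z)$, $\psi_k=\psi(x_k,z_k)$ and $\Omega=\operatorname{supp}x\cup\operatorname{supp}z$. Let $U=\operatorname{supp}x\setminus\operatorname{supp}z$ be the set of missing coordinates.

*Step 1: available gain.* Put $\kappa=4^{\max\{\alpha,2\}}$. Define $h_i=\psi_i$ on $\operatorname{supp}z$ and $h_i=(\psi_i-\kappa\mu^\alpha)_+$ on $U$. If $\mu>0$, then $z$ has at least $|U|$ nonzeros outside $\operatorname{supp}x$. So, with $\Psi_1=\sum_{k\in\operatorname{supp}z}\psi_k$,
$$|U|\mu^\alpha\le\Psi_1,\qquad\sum_{i\in\Omega}h_i\ge\Psi_1+\big(\Psi-(1+\kappa)\Psi_1\big)_+\ge\frac{\Psi}{1+\kappa}. \tag{2}$$

*Step 2: collisions.* Let $G=B\cup G_0$ and $n=|G\cap\Omega|$. Since $|G_0|/N\le cp$, any fixed set $J$ lies in $G$ with probability at most $(2p)^{|J|}$. Hence, for $k\in\Omega$,
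$$\mathbb P(n\ge j)\le\frac{(4c)^j}{j!},\qquad\mathbb P(k\in G,\ n\ge j+1)\le2p\frac{(4c)^j}{j!}. \tag{3}$$

The round *isolates* $i\in\Omega$ if $G\cap\Omega=\{i\}$ and $i\in B$. This has probability at least $(1-3c^2-8c)p\ge p/2$. The round is *bad* if $n\ge1$ and it isolates no coordinate. If the round is bad and $k\in G\cap\Omega$, then $n\ge2$ or $k\in G_0$. So for each fixed exponent $a$ and each $k\in\Omega$,
$$\mathbb E\big[n^a\,\mathbb I\{k\in G,\ \text{bad}\}\big]\le C_a\,cp. \tag{4}$$

*Step 3: the fills.* Let $r_l$ be the inner product of $g_l+2\cdot\mathbf 1_{F_l}$ with the error just before fill $l$, and let $r=\max_l|r_l|$. Let $\bar z$ be the iterate after all fills. By Lemma 1(a), every iterate during the fills is within $\beta:=4L\nu r$ of $z$ in sup norm.

At least $K$ coordinates of $F_l$ are outside the current support and receive the step $2\nu r_l$. Steps on $A$ are at most $\nu|r_l|$ in magnitude. So no coordinate of $A$ enters the support, and after fill $l$ the $K$th largest magnitude is at least $2\nu|r_l|$.

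Put $f=\max\{2\nu r,\mu(\bar z)\}$. We claim that, if $f>0$, at least $K-n$ coordinates outside $A$ have $|\bar z_k|\ge f$. This is clear if $f=\mu(\bar z)$, which covers regime (I). Otherwise, consider the $K$ entries present after the last fill with $|r_l|=r$. Those in $A$ or in a later set $F_{l'}$ belong to $G\cap\Omega$. The others receive no further steps, and they survive by Lemma 1(a). This proves the claim.

Define
$$\mathcal E=\{r\ge\nu\|e_A\|_\infty,\ \ n\le\nu^{-1/7}\}.$$
Condition on the random sets, and suppose $e_A\ne0$. If $|r_1|,\dots,|r_{l-1}|<\nu\|e_A\|_\infty$, the iterate has moved by at most $4L\nu^2\|e_A\|_\infty\le\|e_A\|_\infty/2$. Then $r_l$ has conditional density at most $2/\|e_A\|_\infty$. So the first condition in $\mathcal E$ fails with probability at most $(4\nu)^L$. By (3), the second fails with probability at most $\nu^L\mathbb E n^{7L}\le C\nu^L$.

From now on we work on $\mathcal E$. If $f=0$, then $r=0$, $e_A=0$, and nothing moves. If $n=0$, then $z^+=\bar z$. In all other cases Lemma 3 applies, because $\eta\Gamma\le1$ and
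$$R\le n(\|e_A\|_\infty+\beta)+\mu(\bar z)\le nf/\nu^2,\qquad4\eta\Gamma R\le4\cdot33^5\nu^{1/7}f<f .$$

In regime (I) we have $r\le4K\|e\|_\infty$. In regime (II) we have $r\le2n(\|e\|_\infty+4L\nu r)$, and hence $r\le4n\|e\|_\infty$.

*Step 4: change of potential.* Call a quantity *negligible* if it is at most $C(n+1)^CK^3\nu^{\alpha/2}\Psi$. By (1) and the bounds on $r$, the quantity $K(n+1)^C\beta^\alpha$ is negligible.

The fills change at most $2K$ coordinates. Consider such a coordinate outside $G\cap\Omega$. If it is erased or lies outside $\Omega$, its potential rises by at most $(2\beta)^\alpha$. Otherwise it lies in $F_1\cap\Omega$, and we are in regime (I). Since $\psi^{1/\alpha}$ is $2$-Lipschitz in its second argument, the rise is then at most $(t+2\beta)^\alpha-t^\alpha$ for some $t\le2\|e\|_\infty$. This is at most $CK^2\nu^{\alpha/2}\|e\|_\infty^\alpha$, by subadditivity if $\alpha\le1$ and by the mean value theorem if $1<\alpha\le2$. So the cost of the fills outside $G\cap\Omega$ is negligible.

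We will use the implication
$$\bar z_k=0\ne x_k\quad\Longrightarrow\quad\mu(\bar z)\le\mu\,\mathbb I\{k\in U\}+2\beta. \tag{5}$$
Indeed, $\mu(\bar z)\le\mu+\beta$, and if $k\notin U$ then $\mu\le|z_k|\le\beta$.

Suppose the round isolates $i$. In alternative (i) of Lemma 3(b), at most two coordinates of $A$ retain an error. Their potential is negligible, since $R\le\|e\|_\infty+\beta$. By (1), in either alternative the potential changes by at most
$$-\psi_i+\mathbb I\{\bar z_i=0\}\min\{|x_i|,2\mu(\bar z)\}^\alpha+\text{negligible}.$$
By (5), the middle term is at most $\mathbb I\{i\in U\}\min\{\psi_i,\kappa\mu^\alpha\}+(8\beta)^\alpha$. So the change is at most $-h_i$ plus a negligible term. This also holds when $f=0$, since then $h_i=0$.

Suppose the round is bad. By Lemma 3(a), at most $9n$ coordinates of $A\cup(G\cap\Omega)$ end with an error, and the error at $k$ is at most $|e_k|+\beta+\Gamma R$. Every other coordinate changed by P1–P6 is erased. There are at most $8n$ of these, each costing at most $(2\Gamma R)^\alpha$. By (5),
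$$R\le n(\|e_A\|_\infty+\beta)+\mu\,\mathbb I\{d\in U\}+2\beta .$$
So the change is at most
$$Cn^C\sum_{k\in G\cap\Omega}\big(\psi_k+\mu^\alpha\mathbb I\{k\in U\}\big)+\text{negligible}.$$

*Step 5: averaging.* Step 4 bounds $\Psi(z^+)$ on $\mathcal E$ by an expression that is nonnegative everywhere, because $h_i\le\Psi$. We may therefore take its unconditional expectation. Using (2)–(4) and $K^3\nu^{\alpha/2}\le c^3p$, we obtain
$$\mathbb E\big[\Psi(z^+)\mathbb I_{\mathcal E}\big]\le\Big(1-\frac p{2(1+\kappa)}+Ccp+Cc^3p\Big)\Psi .$$
A sufficiently small $c$ finishes the proof. ∎

### D. Choice of parameters

Fix $c$ as in Lemma 4, and allow $C$ to depend on it from now on. Run $m\ge K$ independent rounds. Lemma 4, inequality (1), Markov's inequality and the comparison of $\ell_2$ with $\ell_\alpha$ on $2K$-sparse vectors give
$$\mathbb P\big(\|x^T-x\|_2>\epsilon\|x^0-x\|_2\big)\le Cm\nu^L+4^\alpha(2K)^{|1-\alpha/2|}\epsilon^{-\alpha}e^{-m/(CK)}. \tag{6}$$
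Take $\nu=(c'\delta/m)^{8/\alpha}$ with a small constant $c'\le c$. Then $\nu\le p^{8/\alpha}$ and $\tau=\lceil(m/(c'\delta))^{32/\alpha}\rceil$. The first term of (6) is at most $\delta/2$ whenever $8L\ge\alpha$.

*Theorem 2.* Use regime (II) with $\alpha=32/\gamma$ and $L=\lceil4/\gamma\rceil$. The requirement $N\ge K(2KL+1)/c^2$ follows from $N\ge C_\gamma K^2$. Some $m=O_\gamma(\Lambda)$ makes the second term of (6) at most $\delta/2$. A round has $L+7$ rows and $L+4+2\tau$ iterations, which gives the stated bounds.

*Theorem 1 for $N\ge K/c^2$.* Use regime (I) with
$$\alpha=\min\Big\{2,\ \frac{\ln(K/\delta)}{\ln(1/\epsilon)}\Big\}.$$
All constants are now absolute. The coefficient of the exponential in (6) equals $16\epsilon^{-2}$ if $\epsilon^{-2}\le K/\delta$, and is at most $32K^2/\delta$ otherwise. In both cases, $m=O(K\ln(\min\{K,1/\epsilon\}/\delta))$ suffices.

Since $m/(c'\delta)\le(K/\delta)^C$ and $(K/\delta)^{1/\alpha}=\max\{\sqrt{K/\delta},1/\epsilon\}$, the bound on $\tau$ follows. Each round has eight rows and a permutation-invariant law.

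*Theorem 1 for $N<K/c^2$.* Keep the same form of the parameters, but let a round be one phase of duration $\tau$ with row $\mathbf 1_d^\top/\sqrt2$, where $d$ is uniform.

If $d\notin\Omega$, nothing moves. If $d\in\operatorname{supp}z$, its error halves at each iteration. If $d\in U$, then either $|x_d|\le2\mu$ and nothing moves, or $|x_d|\ge2\mu$ and $d$ enters. In the latter case at most one entry, of magnitude $\mu$, is erased, and the error at $d$ again halves at each iteration.

So for $d\in\Omega$ the potential falls by at least $h_d-C\eta^\alpha\psi_d$. By (2), its expectation contracts by a factor $1-1/(CK)$, and (6) still holds. ∎

## Appendix B: Proof of Theorem 3

**(a)** For a row $\phi$, order the coordinates by decreasing $|\phi_k|$, breaking ties by index. A coordinate outside the first $2K$ is preceded by at least $K$ coordinates outside the current support, so it cannot enter. Starting from $x^0=0$, all iterates are therefore supported on a set of at most $2Ks$ coordinates that is determined by the matrices alone. Taking $x=\mathbf 1_i$ with $i$ uniform gives $1-\delta\le2Ks/N$.

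**(b)** Suppose $\mathcal M\le K/2$. Let $x^0=0$, and let $x$ be uniform on the unit sphere of the first $K$ coordinates. Let $u$ be its projection onto the common kernel of the matrices restricted to those coordinates. Then $\mathbb E\|u\|_2^2\ge1/2$, so $\mathbb P(\|u\|_2>1/2)\ge1/3$. Given the matrices, $x$ and $x-2u$ have the same law and produce the same output. So the error exceeds $1/2$ with probability at least $1/6$, a contradiction.

**(c)** Let $x=\mathbf 1_{[K]}$ and $x^0=x+t\sigma$, where $\sigma\in\{\pm1\}^K$ is supported on $[K]=\{1,\dots,K\}$. For each realization of the design and all sufficiently small $t>0$, the support remains $[K]$. Then $x^T-x=t\Pi\sigma$, where $\Pi$ is the ordered product of the matrices $(I-\Phi_{j,[K]}^\top\Phi_{j,[K]})^{\tau_j}$. Letting $t\to0$ and averaging over uniform $\sigma$ gives
$$\mathbb P\big(\|\Pi\sigma\|_2^2>\epsilon^2K\big)\le\delta. \tag{7}$$

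Let $\pi$ be the orthogonal projection of $\mathbb R^K$ onto the vectors with zero sum. Let $\Pi_r$ be the product through round $r$, and put $X_r=\pi\Pi_r$. Let $P_r$ be the orthogonal projection onto the image under $\pi$ of the span of the restricted rows of round $r$. Then
$$(I-P_r)X_r=(I-P_r)X_{r-1}.$$
By exchangeability, $\mathbb EP_r=\lambda_r\pi$ with $\lambda_r=\mathbb E[\operatorname{rank}P_r]/(K-1)\le1/2$. Moreover, $\sum_r\lambda_r\le2\mathcal M/K$.

Let $Y_r$ be $X_rX_r^\top$ with its eigenvalues truncated at $1$. Projection does not increase singular values, and $X_{r-1}X_{r-1}^\top\succeq Y_{r-1}$. Hence
$$\operatorname{tr}Y_r\ge\operatorname{tr}\big((I-P_r)Y_{r-1}\big)=(1-\xi_r)\operatorname{tr}Y_{r-1},\qquad\xi_r=\frac{\operatorname{tr}(P_rY_{r-1})}{\operatorname{tr}Y_{r-1}} .$$
We set $\xi_r=\lambda_r$ if $Y_{r-1}=0$. By independence, $\xi_r\in[0,1]$ has conditional mean $\lambda_r$ given the earlier rounds.

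Put $Z_r=(K-1)\prod_{l\le r}(1-\xi_l)$ and $\zeta_r=\mathbb EZ_r=(K-1)\prod_{l\le r}(1-\lambda_l)$. Then $Z_r\le\operatorname{tr}Y_r\le\|\Pi_r\|_F^2$ and $Z_{r-1}\xi_r\le b$. Consequently,
$$\mathbb EZ_r^2\le(1-\lambda_r)^2\,\mathbb EZ_{r-1}^2+b\lambda_r\zeta_{r-1}.$$
So $\mathbb EZ_r^2/\zeta_r^2$ increases by at most $2b(\zeta_r^{-1}-\zeta_{r-1}^{-1})$ in round $r$. The final values $Z,\zeta$ therefore satisfy $\mathbb EZ^2\le\zeta^2+2b\zeta$.

Given $\Pi$, the variable $\|\Pi\sigma\|_2^2$ has mean $\|\Pi\|_F^2$ and second moment at most $3\|\Pi\|_F^4$. Applying the Paley–Zygmund inequality to $Z$ and then to this variable yields
$$\mathbb P\big(\|\Pi\sigma\|_2^2>\zeta/4\big)\ge\frac{\zeta}{48(\zeta+2b)} .$$
By (7), either $\zeta\le4\epsilon^2K$ or $\zeta\le48\delta(\zeta+2b)$. Since $\delta\le1/100$, both cases give $\zeta\le200(\epsilon^2K+\delta b)$. On the other hand, $1-\lambda_r\ge e^{-2\lambda_r}$ gives $\zeta\ge(K/2)e^{-4\mathcal M/K}$. Comparing the two bounds proves (c). ∎
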